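# Sharp Orders of Approximation by Step Controls for a Minmax Control Problem

Claude

*Autonomous unpublished manuscript*

We consider open-loop minmax control of a system with time-varying uncertain parameters, and ask how much the guaranteed cost increases when the control may have only $N$ steps. Let the cost be Lipschitz, and let the right-hand side be Lipschitz in time and in the state $x\in R^m$, and Hölder smooth of order $s\le 2$ in the control $u\in R^p$. We prove that the increase is at most $CN^{-\alpha}$, where $\alpha=\frac12+\frac{s}{2(p+s)}$. For $m>1+p/s$ there are systems which attain this order, even if the switching times are free. More smoothness in $u$ alone does not help: for $m>1+p/2$ the order obtained for $s=2$ is attained by a system quadratic in $u$.

## 1. Introduction

Kaśkosz [7] gave necessary conditions for an open-loop control to minimize the largest cost that a time-varying disturbance can produce. She pointed out that such a control need not exist, and that it need not stay optimal when the problem is convexified in the control. One is therefore left with suboptimal controls, and the question arises how complicated they have to be.

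Without uncertainty the chattering lemma answers this question: $N$ steps give the accuracy $O(1/N)$, whatever the dimension $p$ of the control. We show that the answer for minmax problems is different. For systems which are Lipschitz in $(t,x)$ the accuracy is $O(N^{-\alpha})$ with the following exponents. Each is attained by some system when the state dimension $m$ satisfies the condition in the last column.

| Dependence on $u$ | Exponent $\alpha$ | Attained if |
|---|---|---|
| Lipschitz | $\frac12+\frac1{2p+2}$ | $m>p+1$ |
| $C^2$, $C^\infty$ or polynomial | $\frac12+\frac1{p+2}$ | $m>p/2+1$ |
| smooth of any order $s>0$, control and disturbance in separate summands | $\frac12+\frac s{2p+2s}$ | $m>p/s+1$ |

For a scalar control the first two exponents are $3/4$ and $5/6$, and the second occurs already in the plane. The last two rows show that it is the coupling of control and disturbance which stops the gain from smoothness at $s=2$. The extremal coupling is the term $(u-v)^2$, which was used in [7] to refute the natural strong maximum principle.

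For systems which are smooth in the state as well we do not determine the exact exponent. We show that, with the state dimension unrestricted, it lies between $\frac12+\frac1{p+2}$ and $\frac12+\frac3{2p+2}$, even for polynomial systems.

## 2. Problem formulation

The system is

$$\dot x(t)=f(t,x(t),u(t),v(t)),\qquad x(0)=x_0\in R^m,\qquad t\in[0,1].\tag{2.1}$$

Let $U\subset R^p$ and $V\subset R^q$ be nonempty compact sets. We write $\mathcal M$ for the set of measurable controls $u:[0,1]\to U$, and $\mathcal N$ for the set of measurable disturbances $v:[0,1]\to V$. Throughout we assume:

(A₁) The function $f:[0,1]\times R^m\times R^p\times V\to R^m$ is continuous. On every bounded set it is Lipschitz in $(t,x)$, uniformly in $(u,v)$.

(A₂) All solutions of (2.1) exist on $[0,1]$ and are uniformly bounded.

Two further conditions are used only when stated. In the first, $s>0$ and $s_0$ is the largest integer smaller than $s$.

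(B$_s$) The function $f$ has derivatives in $u$ up to order $s_0$. On every bounded set they are bounded, and those of order $s_0$ are Hölder in $u$ with exponent $s-s_0$, uniformly in $(t,x,v)$.

(S) The system is separated: $f=f_1(t,x,u)+f_2(t,x,v)$.

After multiplying $f$ by a cut-off function of $x$ we may suppose that it vanishes for large $|x|$. This affects neither the trajectories nor the conditions.

Given a locally Lipschitz function $h:R^m\to R$, put

$$I(u)=\sup_{v\in\mathcal N}h(x_{u,v}(1)),\qquad I_*=\inf_{u\in\mathcal M}I(u),$$

where $x_{u,v}$ solves (2.1). Let $\mathcal P_N$ be the set of controls which are constant on each interval of some partition of $[0,1]$ into at most $N$ intervals. Let $\mathcal M_N\subset\mathcal P_N$ correspond to the partition into $N$ equal intervals. Our upper estimates concern $\mathcal M_N$, and our lower estimates concern the larger set $\mathcal P_N$.

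Without uncertainty, the order $1/N$ in $\mathcal P_N$ follows from the chattering construction [5], since by Carathéodory's theorem $m+1$ control values reproduce any averaged velocity. For finitely many control values the same order is obtained on uniform grids by rounding [14]. Rounding of this type is applied to a whole family of initial states in [17]. Higher orders for certain control-affine systems are proved in [18]. For minmax problems Warga [20, Ch. X] constructed a relaxation which preserves the value, and proved that its solutions are approximated by ordinary controls. Necessary conditions are given in [7], [13], [19], [20], and approximation of a set of constant uncertain parameters is studied in [15]. These works on minmax problems do not estimate the number of steps.

The closest earlier results known to us belong to convex geometry. For the system $\dot x=vu$, $|v|\le1$, $|u|=1$, the reachable sets are zonoids, and step controls produce zonotopes. The exact order of approximation of zonoids in $R^p$ by sums of $N$ segments is $N^{-1/2-3/(2p-2)}$, see [3], [10], [16]. There the dynamics do not depend on the state, and one has to approximate a finite-dimensional family of integrals. For the general system (2.1) the family is indexed by paths, and the order in which the control values are used matters. We take from [10], [16] the plan of repeated halving combined with chaining. The use of factorization norms together with vector balancing follows [11].

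## 3. The main theorem

Let $\mathcal S$ be the convex set of relaxed disturbances, that is, of weakly measurable functions $\mu$ from $[0,1]$ to the probability measures on $V$. Write $f(t,x,u,\mu(t))=\int_Vf(t,x,u,v)\,\mu(t)(dv)$, and let $x_{u,\mu}$ be the corresponding solution of (2.1). For fixed $u$ these solutions form a compact set in the uniform norm, in which the ordinary solutions are dense ([20], see also [7, Section 3]). Hence the reachable sets

$$R_u(t)=\{x_{u,\mu}(t):\mu\in\mathcal S\}$$

are compact, and $I(u)$ is the maximum of $h$ over $R_u(1)$. With $d_H$ denoting the Hausdorff distance, put

$$d(u,w)=\sup_{t\in[0,1]}d_H(R_u(t),R_w(t)).$$

**THEOREM 1.** *Assume* (A₁), (A₂). *Let $D$ be any one of the following numbers:*

(a) $D=2m$;

(b) $D=p/s$, *if* (B$_s$) *holds with $s\le2$;*

(c) $D=p/s$, *if* (B$_s$) *and* (S) *hold, with arbitrary $s>0$.*

*Put*

$$\alpha=\frac12+\frac1{2(D+1)}.\tag{3.1}$$

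*There is a constant $C$ such that for every $u\in\mathcal M$ and every $N\ge1$ some $w\in\mathcal M_N$ satisfies*

$$d(u,w)\le CN^{-\alpha}.$$

*Consequently, for every locally Lipschitz $h$ there is a constant $C_h$ such that*

$$\inf_{w\in\mathcal M_N}I(w)-I_*\le C_hN^{-\alpha}.\tag{3.2}$$

No convexity is assumed, and no regularity of $u(\cdot)$. The same $w$ serves all costs and all terminal times. By (a), some exponent greater than $1/2$ is available even when $f$ is merely continuous in $u$.

It is essential that we compare reachable sets, and not trajectories produced by the same disturbance. For $\dot x=uv$ with $U=V=[-1,1]$, the quantity $\sup_v|x_{u,v}(1)-x_{w,v}(1)|$ equals $\|u-w\|_{L^1}$. It cannot be made small with a number of steps independent of $u$.

## 4. Proof of Theorem 1

The letters $C$, $c$ denote positive constants which depend only on the system and on $D$, and which may change from line to line. Put

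$$H(t,x,\psi,u)=\max_{v\in V}\langle\psi,f(t,x,u,v)\rangle .$$

This function is continuous. On bounded sets it is Lipschitz in $\zeta=(t,x,\psi)$, uniformly in $u$.

Let $L$ bound the norms and the speeds of all relaxed trajectories. Denote by $\mathcal Z$ the set of paths $z=(x,\psi):[0,1]\to R^{2m}$ such that $|x|\le L$, $x$ is $L$-Lipschitz, $|\psi|\le2$ and $\psi$ is $1$-Lipschitz. Define a pseudometric on $\mathcal M$ by

$$\Delta(u,w)=\sup_{z\in\mathcal Z,\ \tau\in[0,1]}\Big|\int_0^\tau\big[H(t,z(t),u(t))-H(t,z(t),w(t))\big]dt\Big|.$$

The first lemma removes the differential equation from the problem without loss of order.

**LEMMA 1.** *For all $u,w\in\mathcal M$ we have $d(u,w)\le C\Delta(u,w)$.*

*Proof.* Fix $\tau$ and a relaxed trajectory $x$ corresponding to $u$, and write $\Delta=\Delta(u,w)$. For $\mu\in\mathcal S$ put

$$e_\mu(t)=\int_0^t\big[\dot x(t')-f(t',x(t'),w(t'),\mu(t'))\big]dt'.$$

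The pairs $(e_\mu(\tau),e_\mu)$ form a convex subset of $R^m\times L^1([0,\tau];R^m)$, which we equip with the sum norm.

A functional of norm one on this space is a pair $(a,b)$ with $|a|\le1$ and $|b(t)|\le1$. Put $\psi(t)=a+\int_t^\tau b$ for $t\le\tau$, and $\psi(t)=a$ for $t>\tau$. Then $(x,\psi)\in\mathcal Z$, and integration by parts gives

$$\langle a,e_\mu(\tau)\rangle+\int_0^\tau\langle b,e_\mu\rangle\,dt=\int_0^\tau\langle\psi,\dot e_\mu\rangle\,dt .$$

By measurable selection there is a disturbance $\mu$ with $\langle\psi,f(t,x,w,\mu)\rangle=H(t,x,\psi,w)$ a.e. Since $\langle\psi,\dot x\rangle\le H(t,x,\psi,u)$, the last integral is at most $\Delta$ for this $\mu$.

Thus no functional separates our convex set from the open ball of radius $\Delta+\delta$, where $\delta>0$ is arbitrary. By the Hahn–Banach theorem there is $\mu\in\mathcal S$ with

$$|e_\mu(\tau)|+\int_0^\tau|e_\mu|\,dt<\Delta+\delta .$$

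For $y=x_{w,\mu}$ we have $|x(t)-y(t)|\le|e_\mu(t)|+C\int_0^t|x-y|$. Gronwall's inequality yields $\int_0^\tau|x-y|\le C\int_0^\tau|e_\mu|$, and therefore $|x(\tau)-y(\tau)|\le C(\Delta+\delta)$. It remains to let $\delta\to0$ and to exchange $u$ and $w$. ∎

We shall use two published results.

**(F₁)** ([2, Theorem 1.3 of the arXiv version], a form of Banaszczyk's theorem [1].) If $b_i$ are finitely many vectors of norm at most $1$ in a Euclidean space, then there are random signs $\varepsilon_i=\pm1$, in general dependent, such that $Y=\sum\varepsilon_ib_i$ satisfies $\mathbf E\,e^{\langle a,Y\rangle}\le e^{20|a|^2}$ for every $a$.

By the usual estimate of a maximum through exponential moments, every finite set $\mathcal A$ of vectors then satisfies

$$\mathbf E\max_{a\in\mathcal A}|\langle a,Y\rangle|\le C\max_{a\in\mathcal A}|a|\,\sqrt{\log(2\,\#\mathcal A)}.\tag{4.1}$$

**(F₂)** ([9], see also [11].) For a finite real matrix $A=(A_{gi})$ let $\gamma(A)$ be the least number $\gamma$ for which there is a representation $A_{gi}=\langle a_g,b_i\rangle$ in a Euclidean space with $|a_g|\le\gamma$ and $|b_i|\le1$. Then $\gamma(A)$ is the maximum, over probability vectors $\nu$ and $\lambda$, of the sum of the singular values of the matrix $(\sqrt{\nu_g}\,A_{gi}\sqrt{\lambda_i})$.

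Fix a number $\kappa$ with

$$\frac1{D+1}<\kappa<\min\Big\{1,\frac1D\Big\}.$$

**LEMMA 2.** *Fix a bounded set $Z\subset[0,1]\times R^{2m}$ and a constant $C_0$. Let $0<\rho\le1$, and let $\mathcal G$ be a family of at most $C_0\rho^{-2m}$ functions*

$$g=H(\zeta,\cdot)-H(\zeta',\cdot),\qquad\zeta,\zeta'\in Z,\quad|\zeta-\zeta'|\le C_0\rho .$$

*Let $(u_i)$ be a list of at most $M$ points of $U$, $M\ge1$. Then the matrix $A_{gi}=g(u_i)$ satisfies*

$$\gamma(A)^2\le C\rho^2M\min\{1,(M\rho^D)^{-\kappa}\},$$

*where $C$ may depend also on $Z$ and $C_0$.*

*Proof.* Fix $\nu,\lambda$ as in (F₂), and let $\sigma_1\ge\sigma_2\ge\dots$ be the corresponding singular values. At most $M$ of them are nonzero. Since $|g|\le C\rho$ on $U$, we have $\sum\sigma_l^2\le C\rho^2$, and hence $\sum\sigma_l\le C\rho\sqrt M$. We shall show that

$$\sum_{l\ge n}\sigma_l^2\le C\rho\,n^{-1/D},\qquad n=1,2,\dots\tag{4.2}$$

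This suffices. Indeed, as $\kappa D<1$, we have $\min\{\rho,n^{-1/D}\}\le\rho\,(n\rho^D)^{-\kappa}$. So the left side of (4.2) is at most $C\rho^2(n\rho^D)^{-\kappa}$. Apply the Cauchy–Schwarz inequality in each group $n\le l<2n$, where $n=1,2,4,\dots$ and $n\le M$. Since $\kappa<1$, we get

$$\sum_l\sigma_l\le C\rho\sum_n\sqrt n\,(n\rho^D)^{-\kappa/2}\le C\rho\sqrt M\,(M\rho^D)^{-\kappa/2},$$

and the lemma follows from (F₂).

In case (a) the rank of $A$ is at most $C_0\rho^{-D}$. For larger $n$ the left side of (4.2) is zero. For the other $n$ we have $\rho\le Cn^{-1/D}$, and (4.2) follows from $\sum\sigma_l^2\le C\rho^2$.

In cases (b) and (c) we first prove the following statement.

*For each $r\in(0,1]$ the points $u_i$ can be divided into at most $Cr^{-p}$ classes with this property: for every class there are polynomials $\ell_g$, $g\in\mathcal G$, of degree at most $\max\{s_0,1\}$, such that*

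$$\sum_g\nu_g|g(u)-\ell_g(u)|\le Cr^s\quad\text{at every point }u\text{ of the class}.\tag{4.3}$$

In case (c) the function $H$ differs from $\langle\psi,f(t,x,u,v_0)\rangle$, with $v_0$ fixed, by a term independent of $u$. We divide $R^p$ into cubes of side $r$ and take Taylor polynomials.

In case (b) the functions $g$ may have corners, and the classes must be adapted to $\nu$. Let $f^r$ be the mollification of $f$ in $u$ at scale $r$, with an even kernel. On a fixed open ball containing $U$ we have

$$|f^r-f|\le Cr^s,\qquad|\partial_uf^r|+|\partial_u^2f^r|\le Cr^{s-2}.$$

For a suitable constant $C'$, the functions

$$u\mapsto r^{2-s}\max_v\langle\psi,f^r(t,x,u,v)\rangle+C'|u|^2,\qquad(t,x,\psi)\in Z,$$

are therefore convex on this ball, and Lipschitz with a constant independent of $r$. Hence

$$|g-r^{s-2}(g^+-g^-)|\le Cr^s\quad\text{on }U,$$

where $g^\pm$ are convex and have subgradients $\xi_g^\pm(u)$ bounded by $C$. Fix these subgradients at the points $u_i$ and put

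$$\xi(u)=\sum_g\nu_g\big(\xi_g^+(u)+\xi_g^-(u)\big).$$

Two points are put in the same class if their images under the map $u\mapsto u+\xi(u)$ lie in the same cube of a grid of side $r$. (This is Minty's parametrization of a monotone map. The analogous device for convex bodies is due to Dudley [4].) There are at most $Cr^{-p}$ classes.

Fix a point $a$ of a class. For $u$ in this class, convexity gives

$$0\le g^\pm(u)-g^\pm(a)-\langle\xi_g^\pm(a),u-a\rangle\le\langle\xi_g^\pm(u)-\xi_g^\pm(a),u-a\rangle .$$

Summed over both signs and averaged with respect to $\nu$, the right side becomes

$$\langle\xi(u)-\xi(a),u-a\rangle\le\tfrac14|u+\xi(u)-a-\xi(a)|^2\le\tfrac p4r^2 .$$

So (4.3) holds if $\ell_g$ is $r^{s-2}$ times the difference of the supporting affine functions of $g^+$ and $g^-$ at $a$. The statement is proved.

Next we replace $\ell_g$ by polynomials of size $O(\rho)$. Consider the space of restrictions to one class of all polynomials of degree at most $\max\{s_0,1\}$. Take a basis $\pi_1,\dots,\pi_k$ of this space; here $k\le C$. Choose points $a_1,\dots,a_k$ of the class which maximize $|\det(\pi_l(a_j))|$. By Cramer's rule, the Lagrange functions $\Lambda_j$ of these nodes are bounded by $1$ on the class.

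Put $\Pi g=\sum_jg(a_j)\Lambda_j$. Then $|g-\Pi g|\le C\rho$ on the class. Moreover $g-\Pi g=(g-\ell_g)-\Pi(g-\ell_g)$, so (4.3) remains true with $\Pi g$ in place of $\ell_g$. Doing this in every class and multiplying the two estimates, we obtain

$$\sum_{g,i}\nu_g\lambda_i|g(u_i)-\Pi g(u_i)|^2\le C\rho\,r^s .$$

The matrix $(\Pi g(u_i))$ has rank at most $C_1r^{-p}$, where $C_1$ is a constant. If $n>2C_1$, choose $r$ so that $C_1r^{-p}=n/2$. The left side of (4.2) is the squared Hilbert–Schmidt distance from the weighted matrix to the matrices of rank less than $n$. It is therefore at most $C\rho r^s\le C\rho n^{-1/D}$. For $n\le2C_1$, (4.2) follows from $\sum\sigma_l^2\le C\rho^2$. ∎

**LEMMA 3.** *For every $u\in\mathcal M_{2N}$ there is $w\in\mathcal M_N$ with $\Delta(u,w)\le CN^{-\alpha}$.*

*Proof.* Let $t_i=i/N$. For $0\le i<N$, denote by $u_i^+,u_i^-$ the values of $u$ on the two halves of $[t_i,t_{i+1})$, and write

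$$\delta_ig=\tfrac12\big(g(u_i^+)-g(u_i^-)\big).$$

Given signs $\varepsilon_i$, let $w=u_i^{\varepsilon_i}$ on $[t_i,t_{i+1})$. Freezing $(t,z(t))$ on each of these intervals, we find

$$\Delta(u,w)\le\frac CN+\frac1N\sup_{z\in\mathcal Z,\ k\le N}|S(z,k)|,\qquad S(z,k)=\sum_{i<k}\varepsilon_i\,\delta_iH(t_i,z(t_i),\cdot).\tag{4.4}$$

*Step 1. Decomposition into levels.* Let $2^J\le N<2^{J+1}$, and $\rho_j=2^{-j}$ for $0\le j\le J$. The intervals $[l\rho_j,(l+1)\rho_j)\subset[0,1)$ will be called blocks of level $j$. Each contains at most $2N\rho_j$ of the points $t_i$.

For $z\in\mathcal Z$ define a step function $\zeta_j$ as follows. On the block of level $j$ with left end $\tau$ it equals $(\tau,z(\tau))$, with the coordinates of $z(\tau)$ rounded down to multiples of $\rho_j$. Put $\zeta_{-1}=0$, so that $H(\zeta_{-1},\cdot)=0$. Then $|\zeta_j(t)-(t,z(t))|\le C\rho_j$, and the function $\zeta_j$ determines $\zeta_{j-1}$.

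As $z$ varies, the first value of $\zeta_j$ can be chosen in at most $C\rho_j^{-2m}$ ways. Each subsequent value can be chosen in at most $C$ ways once the preceding one is known. So there are at most $\exp(C/\rho_j)$ different functions $\zeta_j$.

For a block $B$ of level $j$ put

$$g_{B,z}=H(\zeta_j|_B,\cdot)-H(\zeta_{j-1}|_B,\cdot).$$

Since $N\rho_J\le2$, we have

$$\Big|S(z,k)-\sum_{j=0}^JS_j(z,k)\Big|\le C,\qquad S_j(z,k)=\sum_{B\text{ of level }j}\ \sum_{t_i\in B,\ i<k}\varepsilon_i\,\delta_ig_{B,z}.\tag{4.5}$$

*Step 2. Factorization.* Put

$$\rho_*=N^{-1/(D+1)},\qquad\vartheta_j=\min\Big\{\frac{\rho_j}{\rho_*},\frac{\rho_*}{\rho_j}\Big\},\qquad\beta=\kappa(D+1)-1\in(0,1).$$

For a fixed block $B$ of level $j$, the family $\{g_{B,z}:z\in\mathcal Z\}$ satisfies the assumptions of Lemma 2 with $\rho=\rho_j$. Apply the lemma to the points $u_i^\pm$ with $t_i\in B$, taking $M=4N\rho_j$. Passing to half differences, we obtain vectors in a Euclidean space $E_B$ such that, for each $g$ of the family,

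$$\delta_ig=\langle a_{B,g},b_{j,i}\rangle,\qquad|b_{j,i}|\le1\qquad(t_i\in B),$$

and

$$|a_{B,g}|^2\le C\rho_j^2\,N\rho_j\min\{1,(\rho_j/\rho_*)^{-\kappa(D+1)}\}\le C\rho_j^2\,N\rho_*\,\vartheta_j^\beta .\tag{4.6}$$

We take the spaces $E_B$, for all blocks of all levels, to be mutually orthogonal.

The condition $i<k$ can be factorized too. The set $\{0,\dots,k-1\}$ is a disjoint union of at most $J+1$ dyadic intervals of integers, of lengths among $2^0,\dots,2^J$. Every $i$ belongs to exactly $J+1$ dyadic intervals of these lengths. Using one coordinate for each such interval and rescaling, we get vectors $c_k,d_i$ with

$$\langle c_k,d_i\rangle=\mathbf 1_{\{i<k\}},\qquad|d_i|\le1,\qquad|c_k|\le J+1 .$$

*Step 3. Choice of the signs.* The sum $\sum_j\vartheta_j^{\beta/4}$ is bounded independently of $N$. We may therefore choose weights $\omega_j=c\vartheta_j^{\beta/4}$ so that the vectors

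$$b_i=\sum_{j=0}^J\omega_j\,b_{j,i}\otimes(1,d_i)$$

have norm at most $1$. Let $\varepsilon_i$ and $Y$ be given by (F₁).

Then $S_j(z,k)=\langle a,Y\rangle$, where

$$a=\omega_j^{-1}\sum_{B\text{ of level }j}a_{B,g_{B,z}}\otimes e_B .$$

Here $e_B=(1,0)$ if all the points $t_i\in B$ have $i<k$, and $e_B=0$ if none has. For the remaining block, if there is one, $e_B=(0,c_k)$. By (4.6),

$$|a|^2\le C\rho_j^2\,N\rho_*\,\vartheta_j^{\beta/2}\big(\rho_j^{-1}+(J+1)^2\big).$$

The vector $a$ depends only on $k$ and $\zeta_j$, so it takes at most $(N+1)\exp(C/\rho_j)$ values. Now (4.1) gives

$$\mathbf E\sup_{z,k}|S_j(z,k)|\le C\sqrt{N\rho_*}\;\vartheta_j^{\beta/4}\big(1+\rho_j(J+1)^2\big).$$

We have $\vartheta_j^{\beta/4}\rho_j\le\rho_*^{\beta/4}\rho_j^{3/4}$, and $\rho_*^{\beta/4}(J+1)^2\le C$. The sum of these expectations over $j$ is thus at most $C\sqrt{N\rho_*}$. By (4.4) and (4.5), some choice of signs gives

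$$\Delta(u,w)\le C/N+C\sqrt{\rho_*/N}\le CN^{-\alpha}.\qquad∎$$

To finish the proof of Theorem 1, take $u\in\mathcal M$. Average it over $2^nN$ equal intervals, and replace each average by a nearest point of $U$. The resulting controls $u_n\in\mathcal M_{2^nN}$ converge to $u$ in $L^1$. Since $H$ is uniformly continuous on bounded sets, $\Delta(u,u_n)\le N^{-\alpha}$ for some $n$. Applying Lemma 3 $n$ times, we arrive at $w\in\mathcal M_N$ with

$$\Delta(u,w)\le N^{-\alpha}+C\sum_{l\ge0}(2^lN)^{-\alpha}\le CN^{-\alpha}.$$

Lemma 1 gives the estimate of $d(u,w)$. Finally, $|I(u)-I(w)|$ is at most $d(u,w)$ times the Lipschitz constant of $h$ on the ball $|x|\le L$. This gives (3.2). ∎

## 5. Suboptimal solutions

We now show that suboptimal controls can really require as many steps as Theorem 1 allows. One fixed problem serves for all $N$.

**THEOREM 2.** *Let $p\ge1$, $s>0$, $D=p/s$ and $m>D+1$. Let $\alpha$ be given by (3.1), and let $U=[0,1]^p$, $h(x)=x_m$.*

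(i) *There is a system satisfying* (A₁), (A₂), (B$_s$) *and* (S), *with $V$ a cube, and a constant $c>0$ such that*

$$I(w)-I_*\ge cN^{-\alpha}\qquad\text{for all }N\ge1,\ w\in\mathcal P_N .\tag{5.1}$$

(ii) *For $s=2$, (5.1) holds also for a system satisfying* (A₁), (A₂), *with $V$ a cube, whose right-hand side is a polynomial of degree two in $u$.*

*Proof.* We first construct functions of $u$ with mean zero which no measure with few atoms can annihilate simultaneously. The disturbance will then select one of them, and choose its sign anew on each short time interval.

*Step 1. Sign vectors.* For every $n$ there are vectors $\varepsilon_1,\dots,\varepsilon_{256n}\in\{-1,1\}^n$ such that

$$\frac1{256n}\sum_j|\langle\varepsilon_j,a\rangle|\ge\frac14|a|\qquad\text{for all }a\in R^n .\tag{5.2}$$

This is a known fact of Kashin's type [6], and we recall its proof. Choose the vectors independently and uniformly. For $|a|=1$, Khintchine's inequality shows that the left side has expectation at least $1/\sqrt3$. By symmetrization and the contraction principle [8, Theorem 4.12], its largest deviation from the expectation over the unit sphere has mean at most

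$$4\,\mathbf E\Big|\frac1{256n}\sum_j\varepsilon_j\Big|\le\frac14 .$$

Since $1/\sqrt3-1/4>1/4$, some choice satisfies (5.2).

*Step 2. Functions of the control.* For $k\ge1$ put

$$r_k=2^{-k},\qquad\rho_k=r_k^s,\qquad n_k=r_k^{-p}=\rho_k^{-D}.$$

Take a smooth $\phi\ge0$, supported in $(-1,1)^p$, whose integer translates sum to $1$. For $l\in\{0,\dots,2^k-1\}^p$ put

$$\phi_{k,l}(u)=\sum_{l'\equiv l\ (\mathrm{mod}\ 2^k)}\phi(2^ku-l').$$

These $n_k$ functions sum to $1$, and each has integral $1/n_k$ over $U$. At any point at most $2^p$ of them are nonzero. With the vectors of Step 1 for $n=n_k$, define

$$g_{k,j}(u)=\sum_l\varepsilon_{j,l}\big(\phi_{k,l}(u)-1/n_k\big),\qquad1\le j\le256n_k .$$

Then $\int_Ug_{k,j}\,du=0$, and the derivatives of $g_{k,j}$ of order $i\ge0$ are bounded by $C_ir_k^{-i}$.

Let $\lambda$ be a nonnegative measure on $U$ carried by at most $2^{-p-1}n_k$ points. At least half of the numbers $\int(\phi_{k,l}-1/n_k)\,d\lambda$ equal $-\lambda(U)/n_k$. So (5.2) gives

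$$\frac1{256n_k}\sum_j\Big|\int g_{k,j}\,d\lambda\Big|\ge\frac16\lambda(U)\,n_k^{-1/2}.\tag{5.3}$$

*Step 3. The system.* Write $x=(y,x_m)$, where $y\in R^d$ and $d=m-1>D$. One can pack $256n_k$ cubes of side $4\rho_k$ into a cube of side $C\rho_k^{1-D/d}$, and the latter sides have a finite sum over $k$. Hence there are $R\ge1$ and points $y_{k,j}\in[-R,R]^d$ such that all the cubes $y_{k,j}+(-2\rho_k,2\rho_k)^d$ are disjoint.

Take a smooth function $\chi$, supported in $(-2,2)^d$, with $\chi(\tau e_1)=\tau$ for $|\tau|\le1$, where $e_1$ is the first basis vector. Take a smooth function $\eta$ equal to $0$ on $[0,1/3]$ and to $1$ on $[1/2,1]$. Put

$$G(t,y,u)=\eta(t)\sum_{k,j}a_k\rho_k\,\chi\Big(\frac{y-y_{k,j}}{\rho_k}\Big)g_{k,j}(u).\tag{5.4}$$

For the theorem we take $a_k=1$. For later use we allow any $a_k\in(0,1]$.

The terms have disjoint supports in $y$, tend to zero uniformly, and have uniformly bounded derivatives in $(t,y)$. So $G$ is continuous, bounded, and Lipschitz in $(t,y)$. For fixed $(t,y)$ at most one term is present, and its derivatives in $u$ of order $i$ are bounded by $C_ir_k^{s-i}$. Those of order $s_0$ therefore have increments at most

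$$C\min\{r_k^{s-s_0},\,r_k^{s-s_0-1}|u-u'|\}\le C|u-u'|^{s-s_0}.$$

Consequently the system

$$\dot y=v,\qquad\dot x_m=G(t,y,u),\qquad x(0)=0,\qquad V=[-3R,3R]^d\tag{5.5}$$

satisfies (A₁), (A₂), (B$_s$) and (S).

We check that $I_*=0$. The disturbance can bring $y$ to any point $y_{k,j}$ by the time $1/3$ and keep it there, so $I\ge0$. Conversely, let $\bar u$ be a measurable function of period $1$ which carries Lebesgue measure on $[0,1]$ to Lebesgue measure on $U$, and let $u(t)=\bar u(nt)$. Freezing $(t,y)$ on each period and using $\int_UG\,du=0$, we get $I(u)\le C/n$.

*Step 4. The disturbance.* Let $w\in\mathcal P_N$, and let $k$ be the first index for which

$$\rho_k\le\tfrac18,\qquad1+16N\rho_k\le2^{-p-1}n_k .$$

Both inequalities hold once $\rho_k$ is below a small constant multiple of $N^{-1/(D+1)}$. Hence $\rho_k\ge cN^{-1/(D+1)}$.

The interval $[1/2,1]$ contains $K\ge1/(8\rho_k)$ consecutive intervals $B$ of length $2\rho_k$. At least half of them have no more than $2N/K\le16N\rho_k$ switching times of $w$ in their interior. Let $\lambda_B$ be the image under $w$ of the measure $\operatorname{dist}(t,\partial B)\,dt$ on $B$. Its mass is $\rho_k^2$, and (5.3) applies to it for at least $K/2$ intervals $B$. Averaging over $j$, we find one index $j$ with

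$$\sum_B\Big|\int g_{k,j}\,d\lambda_B\Big|\ge\frac K{12}\rho_k^2n_k^{-1/2}\ge\frac1{96}\rho_k^{1+D/2}.$$

Let $y$ reach $y_{k,j}$ at the time $1/3$ and stay there, except that on each $B$

$$y(t)=y_{k,j}\pm\operatorname{dist}(t,\partial B)\,e_1,$$

with the sign of $\int g_{k,j}\,d\lambda_B$. This motion is admissible. The interval $B$ contributes $a_k|\int g_{k,j}\,d\lambda_B|$ to $x_m(1)$, and the remaining time contributes nothing. Thus

$$I(w)-I_*\ge\tfrac1{96}\,a_k\rho_k^{1+D/2},\qquad\text{where }\rho_k\ge cN^{-1/(D+1)}.\tag{5.6}$$

As $(1+D/2)/(D+1)=\alpha$, this proves (i).

*Step 5. Proof of* (ii). For $s=2$ the first and second derivatives of $G$ in $u$ are bounded in norm by a constant $\Lambda$. Put

$$F(t,y,v')=\min_{u\in R^p}\big[G(t,y,u)+\Lambda|u-v'|^2\big].$$

This function is continuous, and Lipschitz in $(t,y)$. We have

$$F(t,y,v')-\Lambda|u-v'|^2\le G(t,y,u).$$

Equality holds for $v'=u+\partial_uG(t,y,u)/(2\Lambda)$, because the expression being minimized is convex and is then stationary at $u$. For $u\in U$ this point $v'$ lies in $[-1,2]^p$. Therefore the system

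$$\dot y=v,\qquad\dot x_m=F(t,y,v')-\Lambda|u-v'|^2,\qquad x(0)=0,\qquad(v,v')\in[-3R,3R]^{d+p}$$

has the same functional $I$ as (5.5). ∎

The exponent for $s=1$ cannot be increased under the differentiability assumptions of [7] either. For $m>p+1$, take $s=1$ and $a_k=1/k$. The series (5.4) then converges uniformly together with its first derivatives, so $f$ is of class $C^1$ in all variables. Inequality (5.6) gives the lower bound $cN^{-\alpha}/\log(2N)$.

Let $N(\varepsilon)$ be the least $N$ for which some $w\in\mathcal P_N$ satisfies $I(w)\le I_*+\varepsilon$. The two theorems give the following.

**COROLLARY 1.** *In cases* (b) *and* (c) *of Theorem 1,*

$$N(\varepsilon)\le C_h\,\varepsilon^{-2(p+s)/(p+2s)},\qquad0<\varepsilon\le1 .$$

*For the problems of Theorem 2 the reverse inequality holds with another positive constant.*

## 6. Examples

The first example shows why the classical argument based on Carathéodory's theorem is not available. Consider (5.5) with a relaxed control $\sigma(t)$, a probability measure on $U$ for each $t$, and suppose that its guaranteed cost equals $I_*=0$. Use the motion of Step 4 on a single interval $B\subset[1/2,1]$ of length at most $2\rho_k$, with both signs. We obtain

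$$\int_B\operatorname{dist}(t,\partial B)\int_Ug_{k,j}\,d\sigma(t)\,dt=0\qquad\text{for all }k,j .$$

By Lebesgue's differentiation theorem, for almost every $t\in[1/2,1]$ all the integrals $\int g_{k,j}\,d\sigma(t)$ vanish. By (5.3), the measure $\sigma(t)$ then has infinite support. So this problem has no minmax control, and no optimal sliding regime which mixes finitely many values at each instant.

The second example shows that orders worse than $1/N$ occur for polynomial systems with a linear cost. In (5.4) take $s=1$, $m=p+2$ and $a_k=r_k$. The series converges in $C^1$, and its partial sums have uniformly bounded second derivatives. So $G$ has a Lipschitz gradient in $\omega=(t,y,u)$, with some constant $\Lambda$. On the box $\Omega=[0,1]\times[-3R,3R]^d\times U$ we have

$$G(\omega)=\max_{\omega'\in\Omega}\big[G(\omega')+\langle\nabla G(\omega'),\omega-\omega'\rangle-\Lambda|\omega-\omega'|^2\big]=\max_{(v_0,v_1)\in V'}\big[v_0+\langle v_1,\omega\rangle\big]-\Lambda|\omega|^2 .$$

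Here $V'$ is a compact set, which may be replaced by its convex hull. The system

$$\dot y=v,\qquad\dot x_m=v_0+\langle v_1,(t,y,u)\rangle-\Lambda(t^2+|y|^2+|u|^2),\qquad(v,v_0,v_1)\in V\times V',$$

with $x(0)=0$, is polynomial of degree two, and its control and disturbance sets are convex. It has the same functional $I$ as (5.5). By (5.6) and Theorem 1(b) with $s=2$,

$$cN^{-\frac12-\frac3{2p+2}}\le\inf_{w\in\mathcal P_N}I(w)-I_*\le CN^{-\frac12-\frac1{p+2}}.$$

Thus the first order fails for $p\ge3$, and the best exponent for polynomial systems tends to $1/2$ as $p\to\infty$. We do not know its exact value.

In the third example the disturbance is scalar and minmax controls exist, but all of them are space-filling. Let $U$ be the unit ball of $R^p$, let $\sigma$ be the uniform probability measure on it, and let $V=[0,3]$. Consider $\dot x=f(u,v)$, $x(0)=0$, where the components of $f$ are all the monomials of degree at most two in $(u,v)$.

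For $|\xi|=1$ and $|b|\le2$ write $\theta=\langle\xi,u\rangle-b$. Define a linear form $\ell_{\xi,b}$ by

$$\ell_{\xi,b}(f(u,v))=4v\theta-2v^2-\theta^2-\int_U\theta|\theta|\,d\sigma .$$

The cost $h=\max_{\xi,b}\ell_{\xi,b}$ is convex and Lipschitz. Given $u\in\mathcal M$, let $\lambda$ be the image of Lebesgue measure under $u$, and put $\nu=\lambda-\sigma$. The maximum of $4v\theta-2v^2-\theta^2$ over $V$ is $\theta|\theta|$, which is odd in $(\xi,b)$. Hence

$$I(u)=\max_{\xi,b}|E(\xi,b)|,\qquad E(\xi,b)=\int\theta|\theta|\,d\nu .$$

We estimate this from below by the Fourier method of discrepancy theory (see [12]). Let $\chi$ be smooth, supported in $(-2,2)$ and equal to $1$ on $[-1,1]$. The third derivative of $\theta|\theta|$ is four times the Dirac measure. So the transform $\hat\nu(z)=\int e^{i\langle z,u\rangle}d\nu$ satisfies

$$\hat\nu(\tau\xi)=\frac14\int\frac{d^3}{db^3}\big(e^{i\tau b}\chi(b)\big)E(\xi,b)\,db .$$

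For $K\ge1$, Leibniz's rule and Plancherel's theorem give $\int_0^K|\hat\nu(\tau\xi)|^2d\tau\le CK^6I(u)^2$. In polar coordinates this yields

$$\int_{|z|\le K}|\hat\nu(z)|^2dz\le CK^{p+5}I(u)^2 .\tag{6.1}$$

It follows that $I_*=0$, and that $u$ is a minmax control exactly when its values are uniformly distributed in the ball. In particular, for $p\ge2$ no minmax control has bounded variation.

Suppose finally that $u$ takes at most $N$ values. Choose a nonzero continuous function $\varphi$, supported in the unit ball, with $0\le\varphi\le1$ and with nonnegative Fourier transform. Keeping only the diagonal terms in $|\hat\lambda|^2$, we get

$$\int|\hat\lambda(z)|^2\varphi(z/K)\,dz\ge cK^p/N .$$

Since $\hat\sigma\in L^2(R^p)$, the left side of (6.1) is at least $1$ when $K^p$ is a sufficiently large constant multiple of $N$. Therefore

$$I(u)-I_*\ge cN^{-\frac12-\frac5{2p}},$$

which is worse than the first order for $p\ge6$.
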